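# How Should Loss Weights Remember? Exact Stability Thresholds for Saddle-Point Training of Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In saddle-point training of physics-informed neural networks (*PINN*s), the Bregman ascent step sets the loss weights to a softmax of exponentially averaged past losses. We ask which other averages could replace the exponential one. For an arbitrary averaging kernel, we characterize how much nonconvexity the training flow tolerates. For nonincreasing kernels, this global threshold is given by an explicit frequency formula. For other kernels, the formula can miss cycles. Sliding windows and momentum in the ascent step can cycle even on strongly convex losses. Among all kernels that tolerate a given nonconvexity, the exponential one is the unique minimizer of noise.

## 1 Introduction

A *PINN* approximates the solution of a differential equation by a network with parameters $\theta\in\mathbb R^d$ (Raissi et al., 2019). Each equation and each boundary condition contributes a loss, which gives a vector $f=(f_1,\dots,f_M)$. The gradients of these losses can differ by orders of magnitude, so they are usually reweighted during training. Bylinkin et al. (2025) obtain the weights from the saddle-point problem (SPP)

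$$\min_{\theta\in\mathbb R^d}\max_{w\in\triangle}\Big[\mathcal L(\theta,w)=\langle w,f(\theta)\rangle-\lambda\,\mathrm{KL}(w\|\hat w)\Big],\tag{1}$$

where $\triangle$ is the unit simplex, $\hat w\in\triangle$ has positive entries, and $\lambda>0$. Their method, `BGDA`, combines a gradient step of size $\gamma_\theta$ with the Bregman step $w^{t+1}\propto w^t\exp(\gamma_w\nabla_w\mathcal L(\theta^t,w^t))$. Writing $w^t\propto\hat w\exp(z^t/\lambda)$ turns this step into

$$z^{t+1}=(1-\gamma_w\lambda)\,z^t+\gamma_w\lambda\,f(\theta^t).\tag{2}$$

Thus the maximizing player stores an exponential moving average of the losses.

Problem (1) does not dictate this particular memory. One could average over a window, mix several decay rates, or add momentum, and the equilibria would stay the same. A long memory is attractive because it filters the noise from resampled collocation points. It also makes the weights react late. The choice appears to matter: in an ablation of Bylinkin et al. (2025), replacing `RMSProp` by `Adam` in the ascent step increases the error about fivefold. This suggests our question.

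*Which memories of past losses keep training stable, and which of them filters noise best?*

Since the gradients in a *PINN* are poorly scaled, we look for guarantees that do not depend on their magnitudes.

## 2 Related Works

### 2.1 Loss Weights with History

Several weighting heuristics use running averages or earlier loss values (Heydari et al., 2019; Wang et al., 2021; Bischof and Kraus, 2025). They motivate our model, although they are not instances of it. Exponentially discounted scores such as (2) are familiar in game dynamics (Coucheney et al., 2015).

### 2.2 Timescales in Nonconvex-Strongly Concave SPPs

Let $\kappa$ be the condition number in the concave variable. Lin et al. (2020) analyze Euclidean descent-ascent with a stepsize ratio of order $\kappa^2$. The general Bregman analysis of Bylinkin et al. (2025) uses order $\kappa^3$. Li et al. (2022) identify $\kappa$ as the exact local threshold, while Ha (2026) shows that order $\kappa^2$ is necessary if strong concavity is relaxed to the PŁ condition.

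The closest global results are those of Brayton and Moser (1964) and Seung (2019). They show that bounded trajectories of the unconstrained Euclidean flow settle when the speed-weighted concavity exceeds the nonconvexity. This is the Euclidean counterpart of the first row of Table 1. These works vary the speed of the ascent, whereas we vary the whole shape of its memory.

### 2.3 Frequency Criteria and Cycles

For affine losses, our flow is a linear filter in feedback with a single gradient map. Such systems are the subject of absolute stability theory (Popov, 1961; Zames and Falb, 1968) and of the delay equation of Levin and Nohel (1964). With nonlinear losses, the filter sits between two nonlinear maps, and those criteria do not directly apply. We borrow their idea of comparing a trajectory with its time shifts.

Kharitenko and Scherer (2024) show that the discrete Zames–Falb test is exact when the dimension is unrestricted. Goujaud et al. (2023) symmetrize cycles of the heavy-ball method into rotations. Theorem 1 is in the spirit of the first result, and our rotating examples follow the idea of the second.

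## 3 Our Contribution

For a memory kernel $k$, let $\rho_*(k)$ be the largest amount of negative curvature of the losses that the training flow tolerates (Definition 1).

- **Exact threshold for every memory.** We characterize $\rho_*(k)$ by linear inequalities on two periodic functions of one variable. Any failure to converge, however irregular, implies an exact cycle at every larger level of nonconvexity (Theorem 1).
- **Explicit formula for fading memories.** If $k$ is nonincreasing, the global threshold equals the one predicted by linearization (Theorem 2). Without monotonicity, the two can have opposite signs (Theorem 3).
- **Optimality of the Bregman step.** Every memory, including one with negative values, satisfies $\rho_*(k)\le2\int k^2$. Equality holds only for exponential kernels (Theorem 4).
- **Finite steps.** A discrete frequency condition gives an $\mathcal O(1/T)$ rate (Theorem 5).

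| Memory | $\rho_*(k)$ |
|---|---|
| Exponential with rate $b$ (`BGDA`: $b=\lambda\gamma_w/\gamma_\theta$) | $b$ |
| Finite mixture of exponentials | $1/\text{mean lag}$ |
| Linear decay over a window | $0$ |
| Uniform sliding window | $-\infty$ |
| `BGDA` with ascent momentum | $-\infty$ |

*Table 1: Exact thresholds. The value $-\infty$ means that cycles occur for arbitrarily strongly convex losses.*

## 4 Setup

### 4.1 Assumptions

**Assumption 1.** The losses are $C^\infty$ and satisfy $\nabla^2f_i\succeq-\rho I$ for some $\rho\in\mathbb R$.

Negative $\rho$ corresponds to strongly convex losses.

**Assumption 2.** The memory $k:[0,\infty)\to\mathbb R$ is bounded and measurable, with $\int k=1$ and $\int(1+s^2)|k(s)|\,ds<\infty$.

We extend $k$ by zero to negative arguments.

### 4.2 Properties of the Objective

Let $h(z)=\lambda\log\sum_i\hat w_ie^{z_i/\lambda}$. Then $\nabla h$ is the softmax map, and $\Phi(\theta)=\max_w\mathcal L(\theta,w)=h(f(\theta))$. For $w=\nabla h(z)$ and $w'=\nabla h(z')$, direct substitution and Pinsker's inequality give

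$$h(z')-h(z)-\langle w,z'-z\rangle=\lambda\,\mathrm{KL}(w\|w')\ge\tfrac\lambda2\|w-w'\|^2.\tag{3}$$

### 4.3 Notation

The training flow with memory $k$ is

$$\dot\theta(t)=-\sum_iw_i(t)\nabla f_i(\theta(t)),\qquad w(t)=\nabla h(z(t)),\qquad z(t)=\int_0^\infty k(s)f(\theta(t-s))\,ds.\tag{4}$$

A *trajectory* is a bounded continuous map $\theta:\mathbb R\to\mathbb R^d$ that solves (4) for $t>0$.

**Definition 1.** The memory $k$ is **$\rho$-stable** if

$$\frac1T\int_0^T\|\nabla\Phi(\theta(t))\|^2dt\to0$$

for all $d,M,\lambda,\hat w$, all losses satisfying Assumption 1, and all trajectories. We write $\rho_*(k)$ for the supremum of such $\rho$.

A *cycle at level $\rho$* is a periodic trajectory on which $\nabla\Phi$ never vanishes, for some nonnegative coercive losses satisfying Assumption 1.

Let $\hat k(s)=\int_0^\infty e^{-st}k(t)\,dt$ and write $\hat k(i\omega)=C(\omega)-iS(\omega)$. For a bounded function $y$, put

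$$(k\star y)(u)=\int_0^\infty k(s)y(s+u)\,ds,\qquad \mathcal Dy(u)=(k\star y)(0)-(k\star y)(u).$$

## 5 Algorithm and Analysis

Replacing (2) by a general average gives the following scheme.

> **Algorithm 1** (`BGDA` with memory)
>
> **Input:** point $\theta^0$, stepsize $\gamma$, coefficients $(k_j)_{j\ge0}$ with sum $1$. Set $\theta^t=\theta^0$ for $t<0$.
>
> **For** $t=0,1,\dots$
> 1. $z^t=\sum_{j\ge0}k_jf(\theta^{t-1-j})$ and $w^t=\nabla h(z^t)$.
> 2. $\theta^{t+1}=\theta^t-\gamma\sum_iw^t_i\nabla f_i(\theta^t)$.

The flow (4) is its small-step model, with $k_j\approx\gamma k(\gamma j)$. We study the flow first.

### 5.1 Arbitrary Memories

The dimension, the number of losses and the softmax can all be eliminated from the stability question. Only two functions of the lag $s$ remain. One is half the mean squared displacement over time $s$. The other is the mean excess loss of the parameters from $s$ time units ago, evaluated with the current weights.

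**Lemma 1.** *Under Assumption 2, suppose that $k$ is not $\rho$-stable. Then there are smooth $V,\varphi:\mathbb R\to\mathbb R$, bounded together with each of their derivatives, such that:*

*(a) $V(s)=\int(1-\cos\omega s)\,\sigma(d\omega)$ for a positive measure $\sigma$ on $(0,\infty)$ of mass $B\in(0,\infty)$.*

*(b) $\varphi\ge V'-\rho V$ and $\varphi(0)=0$.*

*(c) $D=\mathcal D\varphi$ satisfies $D\ge0$ and $D''(0)>0$. Its zero set $Z$ is $\{0\}$ or $p\mathbb Z$ for some $p>0$. Moreover, $D$ is invariant under shifts by $Z$, and $V>0$ outside $Z$.*

*(d) $c=(k\star\varphi)(0)+\rho B>0$.*

Appendix A contains the proof. To reverse this reduction, we need a periodic version of these conditions.

**Definition 2.** An **$a$-certificate** for $k$ is a pair of smooth functions $V,\varphi$ with a common period $P$ such that:

(i) $V(s)=\sum_{n\ge1}v_n(1-\cos(2\pi ns/P))$ with $v_n\ge0$, and $V>0$ on $(0,P)$;

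(ii) $\varphi\ge V'-aV$ and $\varphi(0)=0$;

(iii) $\mathcal D\varphi>0$ on $(0,P)$ and $(\mathcal D\varphi)''(0)>0$.

For fixed $a$ and $P$, these conditions are linear in $(V,\varphi)$.

**Lemma 2.** *Under Assumption 2, if $k$ is not $\rho$-stable, then it has an $a$-certificate for every $a>\rho$.*

This is proved in Appendix B. For comparison, linearize (4) at an equilibrium. Every characteristic root solves an equation $s-a+K\hat k(s)=0$ with $a\le\rho$ and $K\ge0$. A root $i\omega$ with $\omega>0$ requires $K=\omega/S(\omega)$ and $a=\omega C(\omega)/S(\omega)$. Linearization therefore predicts the threshold

$$\rho_{\rm lin}(k)=\inf\Big\{\frac{\omega\,C(\omega)}{S(\omega)}:\ \omega>0,\ S(\omega)>0\Big\}.$$

**Lemma 3.** *Under Assumption 2, an $a$-certificate yields a cycle at every level $\rho>a$. There is also a cycle with $M=d=3$ at every level $\rho>\rho_{\rm lin}(k)$. In both cases, $\lambda$ can be prescribed.*

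The construction is given in Appendix C. Lemmas 2 and 3 together prove the main theorem.

**Theorem 1.** *Under Assumption 2,*

$$\rho_*(k)=\inf\{a:\ k\text{ has an }a\text{-certificate}\}\le\rho_{\rm lin}(k),$$

*and there is a cycle at every level $\rho>\rho_*(k)$.*

### 5.2 Fading Memories

If older losses never count more than newer ones, the infimum can be computed.

**Theorem 2.** *Under Assumption 2, if $k$ is nonincreasing, then $\rho_*(k)=\rho_{\rm lin}(k)$.*

For these memories, three losses in three dimensions already give the worst case. The next result shows that monotonicity cannot simply be dropped. Its kernel mixes recent losses with a delayed copy of them.

**Theorem 3.** *Let $\ell=3\pi/4$ and*

$$k_b(s)=0.55\,be^{-bs}+0.45\,b^2(s-\ell)_+e^{-b(s-\ell)}.$$

*For all sufficiently large $b$, we have $\rho_{\rm lin}(k_b)\ge0.09$ and $\rho_*(k_b)\le-0.1$.*

Here linearization predicts stability for all convex losses and some nonconvex ones, yet strongly convex losses can cycle. Both theorems are proved in Appendix D.

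### 5.3 The Optimal Memory

Suppose a loss is observed with white noise of unit intensity. The noise that reaches $z$ then has variance $\|k\|_2^2$, so $1/\|k\|_2^2$ is the effective averaging time. Let $e_\rho(s)=\rho e^{-\rho s}$.

**Theorem 4.** *Under Assumption 2, suppose that $\rho_*(k)\ge\rho>0$. Then $\hat k(s)\ge\rho/(\rho+s)$ for all $s>0$. Consequently,*

$$\int_0^\infty s\,k(s)\,ds\le\frac1\rho,\qquad \|k\|_2^2\ge\frac\rho2+\|k-e_\rho\|_2^2 .$$

Appendix E contains the proof. Since $\rho_*(e_\rho)=\rho$ (Section 6), the longest averaging time compatible with threshold $\rho$ is exactly $2/\rho$. Only the memory produced by the Bregman step attains it. Extrapolating with negative coefficients does not help.

### 5.4 Finite Steps

For Algorithm 1 with $k_0\ge k_1\ge\dots\ge0$, put $d_j=k_{j-1}-k_j$ and assume $\tau=\sum_j(j+1)k_j<\infty$. Let $q$ satisfy

$$\sum_{j\ge1}d_{j+1}(1-\cos j\omega)\le q\sum_{j\ge1}d_j(1-\cos j\omega)\quad\text{for all }\omega.\tag{5}$$

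For the smallest such $q$, the quantity $(1/q-1)/\gamma$ is the discrete analogue of $\rho_{\rm lin}$.

**Theorem 5.** *Let Assumption 1 hold with $\rho\ge0$. Suppose that $\nabla^2f_i\preceq LI$, $\|\nabla f_i\|\le G$ and $\Delta=\Phi(\theta^0)-\inf\Phi<\infty$. Put $K=G^2/\lambda$. If*

$$\gamma L\le\tfrac12,\qquad(1+\gamma\rho)\,q+4\gamma Kk_0\le1,$$

*then Algorithm 1 satisfies*

$$\frac1T\sum_{t<T}\|\nabla\Phi(\theta^t)\|^2\le\frac{4(1+\gamma K\tau)^2\Delta}{\gamma k_0T}.$$

The proof is in Appendix F. It does not assume bounded iterates. For `BGDA` with $\gamma_w\lambda\le1$, started at the best-response weights, $k_0=\gamma_w\lambda$ and $q=1-k_0$.

## 6 Examples

We now derive Table 1. The first four rows use Theorem 2.

- **Exponential kernels and mixtures.** Let $k=\sum_jp_je_{b_j}$, where $(p_j)$ is a probability vector, and put $r_j=b_j^2/(b_j^2+\omega^2)$. Then $\omega C/S=\sum p_jr_j\big/\sum p_jr_j/b_j$. Since $r_j$ increases with $b_j$, Chebyshev's sum inequality bounds this ratio below by $(\sum p_j/b_j)^{-1}$. The bound is approached as $\omega\to0$.
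- **Linear decay on $[0,W]$.** The ratio is $\omega(1-\cos\omega W)/(\omega W-\sin\omega W)$, whose minimum is $0$.
- **Uniform window on $[0,W]$.** The ratio is $\omega\cot(\omega W/2)$. It is unbounded below, however short the window is.
- **Ascent momentum.** Smoothing the ascent direction with time constant $\nu>0$ gives $\dot z=bm$ and $\nu\dot m=f-z-m$. Hence $\hat k(s)=b/(\nu s^2+s+b)$, $S>0$, and the ratio is $b-\nu\omega^2$. Theorem 1 gives $\rho_*=-\infty$ for every ascent speed $b$.

## 7 Discussion

The shape of the memory matters for stability, in addition to its length. The Bregman step selects the best shape, which supports the design of `BGDA`. The result on ascent momentum is consistent with the ablation of Bylinkin et al. (2025). It does not fully explain that experiment, because our model omits descent momentum and adaptive normalization.

Theorems 1–4 concern bounded trajectories of the flow, in the worst case over gradient magnitudes. They do not decide the endpoint $\rho=\rho_*$, and we do not claim that the cycles are attracting. For finite steps, we prove only a sufficient condition.

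## Appendix A: Proof of Lemma 1

Take a trajectory and times $T_n\to\infty$ along which the averages in Definition 1 have a positive limit. We use the Krylov–Bogolyubov construction. The trajectory is bounded, and Lipschitz on $[0,\infty)$. Hence its shifts $\theta(t+\cdot)$, $t\ge0$, are relatively compact for locally uniform convergence. Draw $t$ uniformly from $[0,T_n]$ and take a weak subsequential limit of the laws of these shifts. This gives a stationary process $X$ with $\mathbb E\|\nabla\Phi(X(0))\|^2>0$.

Almost every path of $X$ is a limit of shifts with $t\to\infty$. By dominated convergence, it solves (4) on all of $\mathbb R$. Let $z,w$ be the associated processes. Repeated differentiation of (4) bounds each derivative of $X,z,w$ by a deterministic constant.

We claim that

$$\mathbb E\|\dot X(0)\|^2>0,\qquad\mathbb E\|\dot w(0)\|^2>0.\tag{6}$$

If the first quantity vanished, the paths would be constant. Then $z=f(X)$ and $\nabla\Phi(X)=0$, a contradiction. If the second vanished, stationarity would give $0=\frac d{dt}\mathbb E\langle w,f(X)\rangle=-\mathbb E\|\dot X\|^2$, again a contradiction.

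Define

$$V(s)=\tfrac12\mathbb E\|X(0)-X(-s)\|^2,\qquad\varphi(s)=\mathbb E\langle w(0),f(X(-s))-f(X(0))\rangle .$$

**(a)** This follows from Bochner's theorem and (6). Since $V$ is smooth, all moments of $\sigma$ are finite.

**(b)** Stationarity gives $V'(s)=\mathbb E\langle\dot X(0),X(0)-X(-s)\rangle$. The function $\langle w(0),f\rangle$ has Hessian at least $-\rho I$, and its gradient at $X(0)$ is $-\dot X(0)$. Therefore

$$\langle w(0),f(X(-s))-f(X(0))\rangle\ge\langle\dot X(0),X(0)-X(-s)\rangle-\tfrac\rho2\|X(0)-X(-s)\|^2 .$$

Taking expectations proves (b).

**(c)** We have $D(u)=\mathbb E\langle w(0),z(0)-z(-u)\rangle$ and $\mathbb Eh(z(-u))=\mathbb Eh(z(0))$. Thus (3) gives

$$D(u)=\lambda\,\mathbb E\,\mathrm{KL}(w(0)\|w(-u))\ge\tfrac\lambda2\,\mathbb E\|w(0)-w(-u)\|^2.\tag{7}$$

Together with (6), this yields $D\ge0$ and $D''(0)>0$. It also shows that $Z$ is the set of almost sure periods of $w$. This set is a closed proper subgroup of $\mathbb R$, and by (7) it leaves $D$ invariant. If $V(s)=0$, then $s$ is a period of $X$, hence of $w$, so $s\in Z$.

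**(d)** By (b), $\liminf_T\frac1T\int_0^T\varphi\ge-\rho B$, since the averages of $V'$ and $V$ tend to $0$ and $B$. As $\varphi$ is bounded and $\int k=1$, the averages of $\varphi$ and $k\star\varphi$ differ by $\mathcal O(1/T)$. Substituting $k\star\varphi=(k\star\varphi)(0)-D$ gives $c\ge\limsup_T\frac1T\int_0^TD$. The right side of (7) has a representation as in (a) with a nonzero measure, so its average has a positive limit. Hence $c>0$. ∎

## Appendix B: Proof of Lemma 2

We use the following observation here and in Appendix C. Since $(\mathcal D\zeta)'(0)=-\int k\zeta'$, one of two alternatives holds for each $p>0$:

- The periodization $\sum_nk(\cdot+np)$ is almost everywhere constant. Then $\mathcal D$ annihilates all bounded $p$-periodic functions.
- There is a smooth $p$-periodic $\zeta$ that vanishes near $p\mathbb Z$ and has $(\mathcal D\zeta)'(0)=1$.

Take $V,\varphi,D,Z,B,c$ from Lemma 1. Put $R=B-V$ and $\psi=\varphi-V'+\rho V\ge0$. We cut these functions off at large lags, repeat them periodically, and repair the errors. All constants below are independent of the small parameter $\varepsilon$.

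**Step 1: two correctors.** There is a smooth $\zeta$, vanishing near $Z$, with $(\mathcal D\zeta)'(0)=1$ and $\mathcal D\zeta=0$ on $Z$.

If $Z=\{0\}$, we can take $\zeta$ compactly supported, because $k$ is not constant on $(0,\infty)$. If $Z=p\mathbb Z$, we take it $p$-periodic, and must exclude the first alternative above. The averages $\varphi_n=\frac1n\sum_{j<n}\varphi(\cdot+jp)$ satisfy $\mathcal D\varphi_n=D$. A subsequence converges boundedly and locally uniformly to a $p$-periodic function $y$. Then $\mathcal Dy=D\not\equiv0$, as required.

There is also $\eta\in C_c^\infty(\mathbb R\setminus Z)$ with $\mathcal D\eta\ge1$ on $Z\setminus\{0\}$. Indeed, $\mathcal Dk(u)=\frac12\|k-k(\cdot+u)\|_2^2$ is positive for $u\ne0$ and tends to $\|k\|_2^2$ at infinity. It is therefore bounded away from zero on $Z\setminus\{0\}$. Since $|\mathcal Dy|\le2\|k\|_2\|y\|_2$, it suffices to approximate $k$ in $L^2$ and rescale.

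**Step 2: cutoff.** Let $\chi$ be the normalized autocorrelation of a nonnegative smooth bump. It is even, compactly supported and positive definite. It satisfies $\chi(0)=1$, $\chi\ge0$ and $1-\chi(s)\ge c_0\min(s^2,1)$ for some $c_0>0$. With $\chi_\varepsilon(s)=\chi(\varepsilon s)$, define

$$V_\varepsilon=B-\chi_\varepsilon R=\chi_\varepsilon V+(1-\chi_\varepsilon)B,$$

$$\varphi_\varepsilon=V_\varepsilon'-\rho V_\varepsilon+\chi_\varepsilon\psi=\chi_\varepsilon(\varphi+\rho B)-\chi_\varepsilon'R-\rho B .$$

We have $|\chi_\varepsilon'(s)|=\mathcal O(\min(\varepsilon^2|s|,\varepsilon))$. Using the second moment of $|k|$, we obtain uniformly in $u$

$$(k\star\varphi_\varepsilon)(u)+\rho B=\chi_\varepsilon(u)\,(c-D(u))+\mathcal O\big(\min(\varepsilon^2(1+|u|),\varepsilon)\big).$$

Thus $\mathcal D\varphi_\varepsilon\ge c(1-\chi_\varepsilon)$ up to an error of the same order. Treating $|u|\le1/\varepsilon$ and $|u|>1/\varepsilon$ separately gives constants $c_1,c_2>0$ with

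$$\mathcal D\varphi_\varepsilon(u)\ge c_1\min(\varepsilon^2u^2,1)-c_2\varepsilon^2\qquad\text{for all }u.\tag{8}$$

Moreover, $\varphi_\varepsilon-\varphi$ and its first two derivatives are $\mathcal O(\varepsilon^2(1+s^2))$. Hence $\mathcal D\varphi_\varepsilon=D+\mathcal O(\varepsilon^2)$ in $C^2$ on every fixed bounded interval.

**Step 3: periodization.** Choose $P$ so large that $\int_{P/4}^\infty|k|\le\varepsilon^3$ and all the compact supports above lie in $[-P/4,P/4]$. If $Z=p\mathbb Z$, also take $P\in p\mathbb Z$. Let $y^P$ denote the periodic extension of $y$ from $I=[-P/2,P/2]$.

For $y\in\{V_\varepsilon,\varphi_\varepsilon,\eta,\zeta\}$, the function $y^P$ is smooth and equals $y$ on $[-3P/4,3P/4]$. Therefore $\mathcal Dy^P=\mathcal Dy+\mathcal O(\varepsilon^3)$ in $C^2(I)$. Set

$$\tilde V=V_\varepsilon^P,\qquad\tilde\varphi=\big(\varphi_\varepsilon+(c_2+2)\varepsilon^2\eta+\xi\zeta\big)^P,$$

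where $\xi$ is chosen so that $(\mathcal D\tilde\varphi)'(0)=0$. Since $D'(0)=0$, we have $\xi=\mathcal O(\varepsilon^2)$.

**Step 4: verification.** We check Definition 2 for small $\varepsilon$.

*(i)* The function $\chi_\varepsilon R$ is positive definite, so its periodization has nonnegative cosine coefficients. Also $\tilde V(0)=0$, and $\tilde V\ge(1-\chi_\varepsilon)B>0$ elsewhere on $I$.

*(ii)* We have $\tilde\varphi(0)=0$, and on $I$

$$\tilde\varphi-\tilde V'+a\tilde V=\chi_\varepsilon\psi+(a-\rho)V_\varepsilon+(c_2+2)\varepsilon^2\eta+\xi\zeta .$$

The last two terms are $\mathcal O(\varepsilon^2)$ and vanish on a fixed neighborhood of $Z$. For $|s|\ge U$, with $U$ large and fixed, they are dominated because $V_\varepsilon\ge Bc_0\varepsilon^2U^2$. On $[-U,U]$ outside that neighborhood, $V_\varepsilon$ converges uniformly to $V$, which is bounded away from zero there.

*(iii)* By (8), $\mathcal D\tilde\varphi\ge c_1\min(\varepsilon^2u^2,1)-\mathcal O(\varepsilon^2)$ on $I$. This is positive for $|u|\ge U$, with $U\notin Z$ large and fixed. On $[-U,U]$ we have $\mathcal D\tilde\varphi=D+\mathcal O(\varepsilon^2)$ in $C^2$. So only small fixed neighborhoods of finitely many points of $Z$ remain, and on them $(\mathcal D\tilde\varphi)''\ge D''(0)/2$.

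At $0$, the value and derivative of $\mathcal D\tilde\varphi$ vanish, so it is positive on the punctured neighborhood. At any other such point of $Z$, the value is at least $\varepsilon^2$ by (8) and Step 1, and the derivative is $\mathcal O(\varepsilon^2)$. The minimum nearby is thus at least $\varepsilon^2-\mathcal O(\varepsilon^4)>0$. ∎

## Appendix C: Proof of Lemma 3

Given a curve $x$ and a problem, compute $w(t)$ from $x$ as in (4). We call $g(t)=\sum_iw_i(t)\nabla f_i(x(t))$ the weighted gradient along $x$.

**Step 1: closing an approximate cycle.** Let $x$ be a smooth simple closed curve of period $P$ with $\dot x\neq0$. Suppose a sequence of problems with $\nabla^2f_i\succeq-aI$ has weighted gradients $g_n\to-\dot x$ in $C^2$. We show that there is a cycle at every level $\rho>a$, using one more dimension and no more losses.

Put $\alpha_n=-\int_0^P\|\dot x\|^2\big/\int_0^P\langle g_n,\dot x\rangle$ and $r_n=-\dot x-\alpha_ng_n$. Then $\alpha_n\to1$, $r_n\to0$ in $C^2$, and $\int_0^P\langle r_n,\dot x\rangle=0$. In a tubular neighborhood of the curve, define

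$$W_n(x(t)+v)=\int_0^t\langle r_n,\dot x\rangle+\langle r_n(t),v\rangle,\qquad v\perp\dot x(t).$$

Extend $W_n$ using a fixed cutoff that equals $1$ near the curve. Then $\nabla W_n(x(t))=r_n(t)$ and $\|W_n\|_{C^2}\to0$.

Replace $f_i$ by $\alpha_nf_i+W_n$ and $\lambda$ by $\alpha_n\lambda$. The weights do not change, because softmax ignores a common summand. Hence $x$ now solves (4) exactly. For large $n$, the new losses satisfy Assumption 1 with some $\rho'<\rho$.

To ensure $\nabla\Phi\neq0$, let $\bar w(t)=\nabla h(f(x(t)))$. Choose compactly supported smooth functions $b_i$ with

$$b_i(x(t))=\bar w_i-w_i-\langle w,\bar w-w\rangle .$$

Add a coordinate $y$ and use the losses $f_i(\theta)+\delta\,b_i(\theta)\sin y+|\rho'|y^2/2$. For small $\delta>0$, they satisfy Assumption 1 at level $\rho$. Since $\sum_iw_ib_i=0$, the curve $(x(t),0)$ is a trajectory. On it, $\partial_y\Phi=\delta\|\bar w-w\|^2$. Wherever this vanishes, $\nabla_\theta\Phi=-\dot x\ne0$.

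Finally, add a common smooth convex function that is constant near the cycle and grows superquadratically. With a suitable constant, this makes the losses nonnegative and coercive. The scaling $f\mapsto r^2f(\cdot/r)$, $\lambda\mapsto r^2\lambda$ preserves curvature bounds and maps trajectories to trajectories, so $\lambda$ can be prescribed.

**Step 2: three losses.** Let $\rho>\rho_{\rm lin}$. Choose $\omega$ with $S=S(\omega)>0$ and $a=\omega C/S<\rho$, and put $K=\omega/S$. In $\mathbb C=\mathbb R^2$, take $x(t)=e^{i\omega t}$ and the cube roots of unity $u_1,u_2,u_3$. With uniform $\hat w$, set

$$f_j(\theta)=-\tfrac a2\|\theta\|^2+G\langle u_j,\theta\rangle,\qquad\lambda=\frac{G^2}{2K}.$$

The map $m(y)=\sum_ju_je^{\langle u_j,y\rangle}\big/\sum_je^{\langle u_j,y\rangle}$ vanishes at $0$ and has derivative $I/2$ there. As $G\to\infty$, we therefore have in $C^2$

$$g=-ax+G\,m\big(2K\hat k(i\omega)x/G\big)\ \to\ (-a+KC-iKS)\,x=-\dot x .$$

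Step 1 gives a cycle with $M=d=3$.

**Step 3: polynomial certificates.** Let $(V,\varphi)$ be an $a$-certificate. Fix $a'\in(a,\rho)$ and put $\omega=2\pi/P$. The function $\psi=\varphi-V'+a'V$ vanishes at $0$ and is at least $(a'-a)V$. Hence $\psi=(1-\cos\omega s)\,y(s)$ with $y$ smooth and positive.

Approximate $V$ in $C^3$ by sums of the form (i) with $N$ terms, all with positive coefficients. Approximate $y$ in $C^2$ by trigonometric polynomials of degree below $N$. This changes $\mathcal D\varphi$ by $o(1)$ in $C^2$.

Since $\mathcal D\varphi\not\equiv0$, the second alternative in Appendix B holds for the period $P$. Approximating $\zeta/(1-\cos\omega s)$ gives a fixed trigonometric polynomial $y_0$ with $(\mathcal D[(1-\cos\omega s)y_0])'(0)\ne0$. Adding an $o(1)$ multiple of $y_0$ to $y$ restores $(\mathcal D\varphi)'(0)=0$. Then (iii) and the positivity of $y$ persist.

We may thus assume that $V$ and $\psi\ge0$ are trigonometric polynomials of degree at most $N$, with $v_1,\dots,v_N>0$. By the Fejér–Riesz theorem, a nonnegative trigonometric polynomial is the squared modulus of a polynomial of the same degree in $e^{-i\omega s}$. Since $\psi(0)=0$, this gives

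$$\psi(s)=\Big|\sum_{n=1}^N\beta_n(e^{-in\omega s}-1)\Big|^2,\qquad\beta_n\in\mathbb C.$$

**Step 4: rotating quadratic losses.** In $\mathbb C^N=\mathbb R^{2N}$, let $U_t=\mathrm{diag}(e^{in\omega t})$, $x_0=(\sqrt{v_n})_n$ and $x(t)=U_tx_0$. This is a simple closed curve with $\dot x\ne0$. Define

$$Q(\theta)=-\langle\dot x(0),\theta-x_0\rangle-\frac{a'}2\|\theta-x_0\|^2+\Big|\sum_n\beta_n\Big(\frac{\theta_n}{\sqrt{v_n}}-1\Big)\Big|^2 .$$

Then $\nabla^2Q\succeq-a'I$ and $\nabla Q(x_0)=-\dot x(0)$. Moreover, $Q(x(-s))=V'(s)-a'V(s)+\psi(s)=\varphi(s)$.

Take uniform $\hat w$, $t_j=jP/M$ and $f_j=Q\circ U_{-t_j}$. Put $F=k\star\varphi$ and $v(u)=U_u\nabla Q(x(-u))$. Along $x$ we have $z_j(t)=F(t_j-t)$ and $\nabla f_j(x(t))=U_tv(t_j-t)$. As $M\to\infty$, the Riemann sums and their derivatives converge uniformly, so

$$g(t)\to U_t\,\frac{\int_0^Pe^{F(u)/\lambda}v(u)\,du}{\int_0^Pe^{F(u)/\lambda}\,du}\quad\text{in }C^2 .$$

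By (iii), $F$ has its unique maximum modulo $P$ at $0$. As $\lambda\to0$, the right side therefore tends in $C^2$ to $U_tv(0)=-\dot x(t)$. Step 1, applied with $a'$, completes the proof. ∎

## Appendix D: Proofs of Theorems 2 and 3

**Proof of Theorem 2.** By Theorem 1, it suffices to prove $\rho$-stability for $\rho<\rho_{\rm lin}$. In particular, we may assume $\rho_{\rm lin}>-\infty$.

Write $k(s)=\mu((s,\infty))$ almost everywhere, with $\mu$ a finite positive measure. For smooth $y$ with bounded derivative and $y(0)=0$, Fubini's theorem gives $\int y\,d\mu=\int ky'$. In particular,

$$\omega C(\omega)=\int\sin\omega s\,d\mu,\qquad\omega S(\omega)=\int(1-\cos\omega s)\,d\mu\ge0 .$$

We first show that $S>0$ on $(0,\infty)$. If $S(\omega_0)=0$, then $\mu$ is carried by $(2\pi/\omega_0)\mathbb Z$. Hence $C(\omega_0)=0$, and both integrals are $\omega_0$-periodic in $\omega$. Choose a small $\omega_1>0$ with $C(\omega_1)>0$, which forces $S(\omega_1)>0$. Along $\omega=n\omega_0-\omega_1$, the ratio $\omega C/S$ equals $-\omega C(\omega_1)/S(\omega_1)$ and tends to $-\infty$. This contradicts $\rho_{\rm lin}>-\infty$.

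Thus $\omega C-\rho S>0$ for all $\omega>0$. If $k$ were not $\rho$-stable, Lemma 1 would give $D'(0)=0$, and hence

$$0=\int k\varphi'=\int\varphi\,d\mu\ge\int(V'-\rho V)\,d\mu=\int\omega\big(\omega C(\omega)-\rho S(\omega)\big)\,\sigma(d\omega)>0 .$$

This is a contradiction. ∎

**Proof of Theorem 3.** Put $y=b/(b+i\omega)$. Then $\hat k_b(i\omega)=0.55\,y+0.45\,e^{-i\omega\ell}y^2$. We have $\mathrm{Re}\,y=|y|^2$, $-\mathrm{Im}\,y=|y|^2\omega/b$ and $|\arg y|\le\omega/b$. Consequently,

$$C\ge0.1\,|y|^2,\qquad S\le\omega|y|^2(0.45\,\ell+1.45/b).$$

Since $0.45\,\ell<1.07$, we get $\rho_{\rm lin}(k_b)\ge0.09$ for large $b$.

We now build a $(-0.1)$-certificate of period $2\pi$. Let $V=1-\cos s$ and $\varphi_0=V'+0.1V$. Then $\varphi_0\le1.2$, $\varphi_0(0)=0$ and $\varphi_0(2\ell)=-0.9$. Take a smooth periodic bump $0\le\beta\le1$, supported in $[-\delta,\delta]$ modulo $2\pi$, that equals $1$ only at $0$ and has $\beta''(0)<0$. Put

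$$\varphi(s)=(1-\beta(s-\ell))\,\varphi_0(s)+\beta(s-\ell)\Big(3-\tfrac{11}9\varphi_0(s-\ell)\Big).$$

For small $\delta$, we have $\varphi\ge\varphi_0$, with strict inequality at $\ell$, and $\varphi(0)=0$. The function $F(u)=0.55\,\varphi(u)+0.45\,\varphi(u+\ell)$ satisfies the following, where $F_0\le1.2$ is defined in the same way from $\varphi_0$:

- For $|u|\le\delta$, we have $F=(1-\beta)F_0+1.35\,\beta$.
- For $|u-\ell|\le\delta$, we have $F\le0.55\cdot3-0.45\cdot0.9+\mathcal O(\delta)=1.245+\mathcal O(\delta)$.
- Elsewhere, $F=F_0$.

Fix a small $\delta$. Then $F$ has a unique, nondegenerate maximum at $0$ modulo $2\pi$.

As $b\to\infty$, $k_b\star\varphi\to F$ in $C^2$. Choose a smooth periodic $\zeta$ with $\zeta'(\ell)\neq0$, supported in a small interval around $\ell$ on which $\varphi-\varphi_0$ is bounded away from zero. Adding an $o(1)$ multiple of $\zeta$ to $\varphi$ makes $(k_b\star\varphi)'(0)=0$ and preserves (ii). Condition (iii) then holds for large $b$, and Theorem 1 applies. ∎

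## Appendix E: Proof of Theorem 4

By Theorem 1, $\rho\le\rho_{\rm lin}$, so $\omega C\ge\rho S$ whenever $\omega>0$ and $S>0$. Put $\vartheta=\arctan(\omega/\rho)$. Every nonzero value $\hat k(i\omega)$ with $\omega>0$ therefore has an argument in $[-\vartheta,\pi]$.

Consider $H(s)=\hat k(s)/(s+\rho)$ on $\Omega=\{\mathrm{Re}\,s>0\}$. It is analytic, continuous up to the boundary, and tends to $0$ at infinity. For $\omega>0$, its nonzero boundary values have arguments in

$$[-2\vartheta,\ \pi-\vartheta]\subset(-\pi,\pi).\tag{9}$$

By conjugate symmetry and $H(0)>0$, the set $H(i\mathbb R)$ misses $(-\infty,0)$.

The set $H(\Omega)$ is open and bounded, and its boundary lies in $H(i\mathbb R)\cup\{0\}$. The ray $(-\infty,0)$ is connected, unbounded and disjoint from this boundary, so it misses $H(\Omega)$. By openness, $0\notin H(\Omega)$ as well. Using principal branches, we can thus define the analytic function

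$$\Lambda(s)=\log H(s)+2\log(s+\rho).$$

Its imaginary part is bounded and harmonic in the first quadrant, and vanishes on the positive real axis. By (9), it has a nonnegative limit at each point $i\omega$, $\omega>0$, where $\hat k\neq0$. This covers almost every $\omega$, because the boundary values of a nonzero bounded analytic function vanish only on a null set. A bounded harmonic function in the quadrant is the Poisson integral of its boundary values. Hence $\mathrm{Im}\,\Lambda\ge0$ there.

The Cauchy–Riemann equations now give $\Lambda'\ge0$ on $(0,\infty)$. So $e^{\Lambda(s)}=(s+\rho)\hat k(s)$ is nondecreasing and starts from $\rho$. This proves $\hat k(s)\ge\rho/(\rho+s)$. Differentiating at $s=0$ bounds the mean lag. Finally, $\hat k(\rho)\ge1/2$ gives

$$\|k-e_\rho\|_2^2=\|k\|_2^2-2\rho\hat k(\rho)+\frac\rho2\le\|k\|_2^2-\frac\rho2 .\qquad∎$$

## Appendix F: Proof of Theorem 5

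Let $g^t=(\theta^t-\theta^{t+1})/\gamma$. Since $\sum_jd_j=k_0$, we have

$$z^{t+1}-z^t=\sum_{j\ge1}d_j\big(f(\theta^t)-f(\theta^{t-j})\big),\qquad\|z^{t+1}-z^t\|_\infty^2\le G^2k_0\sum_jd_j\|\theta^t-\theta^{t-j}\|^2 .\tag{10}$$

The function $h$ is convex and $1/\lambda$-smooth in $\|\cdot\|_\infty$. Expanding it at $z^{t-1}$ gives

$$h(z^{t+1})-h(z^t)\le\langle w^{t-1},z^{t+1}-z^t\rangle+\tfrac1{2\lambda}\|z^{t+1}-z^{t-1}\|_\infty^2 .\tag{11}$$

Apply the two curvature bounds to $\langle w^{t-1},f\rangle$ at $\theta^{t-1}$ and use $\gamma L\le1/2$. For $t\ge1$ and every $u$, this gives

$$\langle w^{t-1},f(\theta^t)-f(u)\rangle\le\frac{(1+\gamma\rho)\|\theta^{t-1}-u\|^2-\|\theta^t-u\|^2}{2\gamma}-\frac\gamma4\|g^{t-1}\|^2 .\tag{12}$$

Let $x^t=\theta^{\min(t,T)}$, and define

$$A_t=\frac1{2\gamma}\sum_jd_j\Big[(1+\gamma\rho)\|x^{t-1}-x^{t-j}\|^2-\|x^t-x^{t-j}\|^2\Big],$$

$$W_j=\sum_{t\in\mathbb Z}\|x^t-x^{t-j}\|^2,\qquad E=\sum_jd_jW_j .$$

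The sum $E$ is finite, because $W_j=\mathcal O(j)$ for fixed $T$ and $\sum_jjd_j=1$. Use (12) with $u=\theta^{t-j}$, and sum (11) over $1\le t\le T$. With (10) and $z^0=z^1=f(\theta^0)$, we obtain

$$h(z^{T+1})-\Phi(\theta^0)\le\sum_{t=1}^TA_t+2Kk_0E-\frac{\gamma k_0}4\sum_{t<T}\|g^t\|^2 .\tag{13}$$

Parseval's identity for the finitely supported increments of $x$ gives $W_j=\int(1-\cos j\omega)\,\nu(d\omega)$, for a positive measure $\nu$ independent of $j$. Thus (5) implies $\sum_jd_jW_{j-1}\le qE$. By the stepsize condition,

$$\sum_{t\ge1}A_t\le\frac{(1+\gamma\rho)q-1}{2\gamma}\,E\le-2Kk_0E .$$

The tail of this series is $\sum_{t>T}A_t=\frac\rho2\sum_mk_m\|\theta^T-\theta^{T-m}\|^2$. Put $\bar\theta=\sum_mk_m\theta^{T-m}$. Jensen's inequality for the convex functions $f_i+\frac\rho2\|\cdot-\theta^T\|^2$ gives $z_i^{T+1}+\sum_{t>T}A_t\ge f_i(\bar\theta)$ for each $i$. Therefore $h(z^{T+1})+\sum_{t>T}A_t\ge\inf\Phi$. Adding the tail to both sides of (13) yields

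$$\sum_{t<T}\|g^t\|^2\le\frac{4\Delta}{\gamma k_0}.$$

Finally,

$$\|\nabla\Phi(\theta^t)-g^t\|\le\frac G\lambda\|f(\theta^t)-z^t\|_\infty\le\gamma K\sum_jk_j\sum_{m=1}^{j+1}\|g^{t-m}\| .$$

Minkowski's inequality gives $\sum_{t<T}\|\nabla\Phi(\theta^t)\|^2\le(1+\gamma K\tau)^2\sum_{t<T}\|g^t\|^2$, which proves the theorem. ∎
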